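# Near-Optimal Multi-Agent Delegated Search with Shortlists

Claude

*Autonomous unpublished manuscript*

## Abstract

A *principal* must choose one solution from those that several *agents* have privately found. She cannot make payments, and she can verify only the solution she chooses. Bechtel and Dughmi asked what the optimal mechanism for a given instance looks like, and whether it could be a Myerson-type mechanism.

For independent elements with explicitly given finite distributions, we show that a $1-\varepsilon$ fraction of the optimal Bayes–Nash utility is attained by asking each agent for a *shortlist* whose length depends only on $\varepsilon$. This yields a polynomial-time approximation scheme for any number of asymmetric agents. The mechanism is randomized, but with at least two agents it can be made deterministic using mixed strategies. Our general bound on the length is a tower of height $\mathrm{poly}(1/\varepsilon)$. The bound is polynomial if each agent's utilities for non-null outcomes are positive and within a constant factor of one another, or if approximate equilibria are allowed. In the other direction, length $\Omega(1/\varepsilon)$ is necessary, computing the exact optimum is #P-hard, and Myerson-type mechanisms can lose half of the optimum.

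## 1 Introduction

"Trust, but verify" is hard advice to follow when only one claim can be verified. Imagine a foundation that will fund a single project. Each applicant knows which projects his laboratory could carry out, and he prefers some of them to others. The foundation will examine the winning project closely, but it will never learn about a project that an applicant kept to himself.

It may seem pointless to request more than one project from each applicant, since only one can be funded. Suppose, however, that the foundation requests several and draws the winning project from them at random. An applicant who hides a project, and lists an invented one in its place, now loses part of his chance of being funded. Longer lists therefore give the foundation a way to enforce honesty without money. How long must the lists be, and how should they be used?

Research on multi-agent delegation has mainly compared mechanisms with the *first-best*, the utility of a principal who sees everything. That comparison measures the cost of delegating, but does not tell a particular principal what to do. Bechtel and Dughmi [5] close their study by asking for the optimal mechanisms themselves. We answer this question up to an arbitrarily small loss.

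### 1.1 Overview of Our Model

We use the strategic model of Hajiaghayi, Rezaei and Shin [12], as formulated in [5]. Each agent owns some independent *elements*. Each element realizes an *outcome*, which has one utility for the principal and another for its owner. Agents send arbitrary signals, and the principal selects one outcome. If that outcome was not realized, nobody receives anything.

We assume that distributions have finite support and are listed in the input. We impose no symmetry. Our benchmark is the *second-best*: the principal's greatest expected utility over all mechanisms and all Bayes–Nash equilibria.

In a *shortlist mechanism*, each agent sends a few outcomes and one extra bit. Messages receive randomly drawn virtual values, and the highest nonnegative value wins. The principal then runs a lottery over the winner's list.

### 1.2 Overview of Our Results

Our main result (Theorem 4.1) is that shortlists of length $C$ attain a $1-\varepsilon$ fraction of the second-best. The mechanism can be computed in time $|I|^{O(C)}$ for an input of size $|I|$. There are three regimes.

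| | Instances | Equilibrium | Length $C$ |
|---|---|---|---|
| (a) | all | exact | tower of height $\mathrm{poly}(1/\varepsilon)$ |
| (b) | spread at most $R$ | exact | $R\cdot\mathrm{poly}(1/\varepsilon)$ |
| (c) | all | within a factor $1+\varepsilon$ | $\mathrm{poly}(1/\varepsilon)$ |

The *spread* bounds the ratio between an agent's utilities for any two of his outcomes, ignoring outcomes that are worthless to everyone. None of the lengths depends on the number of agents, elements or outcomes. To our knowledge, the best earlier polynomial-time guarantee for general instances was $1/2$, and no approximation scheme was known even for one agent facing lotteries.

The difficulty is that an agent has exponentially many types, and one cannot simply average over the outcomes left off his list. Showing an unimportant outcome is evidence that the same element did not realize an important one, so averaging changes incentives. Even a tiny change can matter, because an optimal mechanism may rely on exact indifference. We show that the change is small in expectation. We then cancel it by using the probability of one listed outcome as a substitute for money.

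Section 5 gives three limits. First, on some asymmetric two-agent instances, Myerson-type and single-proposal mechanisms obtain little more than half of what another deterministic mechanism obtains (Theorem 5.1). Second, length $1/(4\varepsilon)$ is necessary for exact equilibria, even with spread at most $2$ (Theorem 5.2). Thus the right length for constant spread is polynomial in $1/\varepsilon$. Third, computing the second-best exactly is #P-hard (Theorem 5.3).

### 1.3 Related Work

The theory of delegation begins with Holmström [13], and the project-choice model is due to Armstrong and Vickers [2]. Kleinberg and Kleinberg [15] connected it to prophet inequalities and obtained half of the first-best. Bechtel and Dughmi [4] showed that lotteries can improve on deterministic mechanisms for a single agent. The multi-agent papers [5, 12] obtain stronger first-best guarantees under symmetry.

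Khodabakhsh, Pountourakis and Taggart [14] study the best *deterministic* menu for *one* agent in a related model. Bowers, Garbea, Pountourakis and Taggart [7] give an approximation scheme for that problem. Ma [19] proves that virtual value maximizers are optimal among deterministic dominant-strategy mechanisms for fixed-price sales when rankings come from Markov chains, and that this can fail otherwise. For lottery pricing with one unit-demand buyer and independent items, Kothari et al. [16] give a quasi-polynomial approximation scheme.

Guo and Shmaya [11] and Gan and Li [9] allow one agent to propose several projects, which he can conceal but cannot invent. Two proposals suffice for minimax regret [11], but need not suffice under a prior [9]. In our model, false claims are also possible.

Our treatment of feasibility, including the random virtual values, comes from Border [6], Alaei et al. [1], and Cai, Daskalakis and Weinberg [8]. These methods take time polynomial in the number of types, so our task is to reduce that number. We also use the self-bounding property of maxima of additive functions (see Vondrák [17]) and a derivative calculation in the style of Russo [18]. Hardness through counting the points of a halfspace appears in Gopalan, Nisan and Roughgarden [10].

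## 2 Model

**Definition 2.1 (Strategic Multi-Agent Delegation).** There are $k\ge1$ agents, each owning a nonempty finite set of elements. Element $e$ independently realizes one outcome from a finite set $\Omega_e$, and these sets are disjoint. An outcome $a$ has probability $P(a)>0$, utility $x(a)\ge0$ for the principal, and utility $y(a)\ge0$ for its owner. These numbers are rational and commonly known. Agent $i$ privately observes his *type* $t_i$, the set of outcomes realized by his elements.

A *mechanism* gives each agent a set of signals and maps each signal profile, possibly at random, to an outcome or to rejection. If the selected outcome $a$ was realized, it is *accepted*: the principal gets $x(a)$, its owner gets $y(a)$, and the others get zero. Otherwise everyone gets zero.

A profile of possibly mixed strategies is an *$\alpha$-equilibrium* if no type can obtain more than $\alpha$ times his expected utility by deviating. An *equilibrium* is a $1$-equilibrium. As in [5], the principal may select the equilibrium.

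Let $\mathrm{SB}$ be the supremum of her expected utility over mechanisms and equilibria. Let $\mathrm{FB}$ be the expected maximum of $x$ over realized outcomes. Clearly $\mathrm{SB}\le\mathrm{FB}$, and $\mathrm{FB}$ is computable in polynomial time.

An outcome is *null* if $x(a)=y(a)=0$. An instance has *spread at most $R$* if $0<y(a)\le R\,y(b)$ whenever $a,b$ are non-null outcomes of the same agent.

The *mass* of a set $A$ of outcomes is $n(A)=\sum_{a\in A}P(a)$. By independence,
$$\Pr[\text{no outcome of }A\text{ is realized}]\le e^{-n(A)}\le\frac1{1+n(A)}.\tag{1}$$
Applied to $A_v=\{a\in A:x(a)>v\}$, this shows that the best realized value exceeds $v$ with probability at least $n(A_v)/(1+n(A))$. Integrating over $v$ gives
$$\sum_{a\in A}P(a)x(a)\le(1+n(A))\,\mathrm{FB}.\tag{2}$$

### 2.1 Mechanisms

We recall two deterministic classes from [5]. In a *single-proposal mechanism*, each agent names one outcome, and the principal selects her favorite proposal among those in a previously announced set.

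In a *Myerson-type mechanism*, agents report their types, and each element has a function that converts $x$-values into virtual values. The agent with the largest nonnegative virtual value wins. He receives his favorite outcome among those whose virtual value is nonnegative and beats all other agents. A fixed order on elements resolves ties.

The following is the usual prophet inequality argument [15].

**Lemma 2.2 (Half of the First-Best).** *Some Myerson-type mechanism obtains at least $\mathrm{FB}/2$. In particular, $\mathrm{SB}\ge\mathrm{FB}/2$.*

*Proof.* Call $a$ eligible if $x(a)\ge T=\mathrm{FB}/2$. Give the first agent who has an eligible outcome his favorite one. This is the Myerson-type mechanism with virtual value $k+1-i$ on the eligible outcomes of agent $i$ and $-1$ elsewhere, and truthful reporting is dominant.

Let $p$ be the probability that some realized outcome is eligible, and let $X_e$ be the value of element $e$. An eligible outcome is accepted whenever no other is eligible. The principal therefore gets at least
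$$pT+(1-p)\sum_e\mathbb E(X_e-T)^+\ge pT+(1-p)(\mathrm{FB}-T)=T.\qquad\square$$

**Definition 2.3 (Shortlist Mechanism).** In a *shortlist mechanism of length $C$*, each signal consists of one bit and a set of at most $C$ of the sender's possible outcomes. After the signals are sent, the principal draws an assignment of virtual values to signals from a fixed distribution. The agent with the highest nonnegative virtual value wins, if there is one. The principal then runs a lottery, determined by the winning signal, over its outcomes and rejection.

### 2.2 A Linear Program for Shortlists

Suppose that each agent independently draws a *label* from a finite distribution $P_i$ with full support. A nonnegative vector $\pi$ is *feasible* if some randomized rule, given the labels, picks at most one agent and picks $i$ with probability $\pi_i(s)$ conditional on his label being $s$. Feasible vectors form a convex, downward-closed set.

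A *priority rule* strictly ranks some of the agent–label pairs and picks the highest ranked pair that is present.

**Theorem 2.4 (Feasibility [1, 6, 8]).** *A vector $\pi\ge0$ is feasible if and only if, for all sets of labels $A_1,\dots,A_k$,*
$$\sum_i\sum_{s\in A_i}P_i(s)\pi_i(s)\le1-\prod_i\bigl(1-P_i(A_i)\bigr).\tag{3}$$
*For explicitly given distributions, these inequalities can be separated in polynomial time. A feasible vector can be decomposed in polynomial time into a mixture of priority rules.*

For a nonnegative vector $\ell$ indexed by one agent's outcomes, write
$$|\ell|=\sum_a\ell(a),\qquad x(\ell)=\sum_ax(a)\ell(a),\qquad y(\ell;T)=\sum_{a\in T}y(a)\ell(a).$$
A family $(\ell_s)_{s\in G}$ indexed by sets of outcomes is *$\alpha$-truthful* if each $\ell_s$ is supported on $s$ and
$$y(\ell_{s'};s)\le\alpha\,y(\ell_s;s)\qquad\text{for all }s,s'\in G.$$
We omit $\alpha$ when it is $1$.

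Fix a length $C$ and a set $\Lambda_i$ of *listable* outcomes for each agent. The *list* of type $t_i$ is $t_i\cap\Lambda_i$. His label is his list if it has size at most $C$, and is the overflow symbol $\star$ otherwise. Let $S_i$ be the set of lists of size at most $C$ that have positive probability. It will always be nonempty. We omit $\star$ if it has probability zero.

The *shortlist program* is
$$\begin{aligned}
\text{maximize }\ &\sum_i\sum_{s\in S_i}P_i(s)\,x(\ell_{i,s})\\
\text{subject to }\ &(\ell_{i,s})_{s\in S_i}\text{ is $\alpha$-truthful for every }i,\\
&|\ell_{i,s}|\le\pi_i(s)\ \text{ and }\ |\ell_{i,s}|\le\pi_i(\star)\quad\text{for all }i\text{ and }s\in S_i,\\
&\pi\text{ is feasible.}
\end{aligned}$$

**Lemma 2.5 (From Programs to Mechanisms).** *In time $|I|^{O(C)}$ one can compute a shortlist mechanism of length $C$, with an $\alpha$-equilibrium worth at least the value of the program. If $\alpha=1$, all outcomes are listable and no type overflows, then this value equals $\mathrm{SB}$.*

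*Proof.* There are $|I|^{O(C)}$ labels, and the probability of each list is a product over elements. By Theorem 2.4 we can solve the program and implement $\pi$ by a random priority rule, whose ranks serve as virtual values.

Agent $i$ sends some $s\in S_i$, and uses his bit to declare either the label $s$ or, if available, the label $\star$. If he wins, the principal uses the lottery $\ell_{i,s}$ divided by the winning probability of the declared label.

Prescribe the following strategies. A type who does not overflow sends his list and declares it as his label. An overflowing type $t$ declares $\star$ and sends a list maximizing $y(\ell_{i,s};t)$. The declared labels then have the intended distribution, so sending $s'$ gives the selection probabilities $\ell_{i,s'}$ whichever bit is used. Overflowing types respond optimally by construction, and the other types respond within a factor $\alpha$. Overflowing types contribute nonnegative value, which proves the first claim.

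For the second, take any mechanism and equilibrium. For $a\in t$, let $q_{i,t}(a)$ be the probability that $a$ is accepted given $t_i=t$. By imitating $t'$, type $t$ gets at least $y(q_{i,t'};t)$. Hence $(q_{i,t})_t$ is truthful. Together with $\pi_i(t)=|q_{i,t}|$, it is a solution whose value is the principal's utility. $\square$

In particular, $\mathrm{SB}$ is attained. A jointly controlled lottery [3] shows that it is also the optimum over the deterministic mechanisms of [5], provided that there are at least two agents and they may mix.

**Proposition 2.6 (Removing the Principal's Randomness).** *If $k\ge2$, the mechanism of Lemma 2.5 can be made deterministic by adding a number to the signals of two agents, with no change in utilities or incentives.*

*Proof.* Its probabilities are rational, so its random choices are functions of a uniform seed in some $\mathbb Z_D$. Agents $1$ and $2$ each send an independent uniform member of $\mathbb Z_D$, and the sum is used as the seed. After any unilateral deviation, the seed remains uniform and independent of the types and the original signals. $\square$

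The next lemma lets us ignore unlikely lists when constructing a solution.

**Lemma 2.7 (Completion).** *For each $i$, let $(\ell_{i,s})_{s\in G_i}$ be $\alpha$-truthful, where $G_i\subseteq S_i$. Suppose that the vector equal to $|\ell_{i,s}|$ on $G_i$ and zero elsewhere is feasible, and that $\beta=\sum_i(1-P_i(G_i))<1$. Then the program has value at least*
$$(1-\beta)\sum_i\sum_{s\in G_i}P_i(s)\,x(\ell_{i,s}).$$

*Proof.* For $s\in S_i\setminus G_i$, choose $s'\in G_i$ maximizing $y(\ell_{i,s'};s)$, and let $\ell_{i,s}$ be the restriction of $\ell_{i,s'}$ to $s$. Restricting a vector makes it no more attractive to anyone, so the enlarged family is $\alpha$-truthful.

Multiply all vectors by $1-\beta$. Let $\pi$ be the resulting total probability on $G_i$, and $1-\beta$ on every other label. It remains to check (3).

Put $g_i=P_i(A_i\cap G_i)$, $b_i=P_i(A_i\setminus G_i)$, $u=1-\prod_i(1-g_i)$ and $b=\sum_ib_i\le\beta$. The left side of (3) is at most $(1-\beta)(u+b)$. The right side is at least
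$$1-(1-u)\prod_i(1-b_i)\ge u+(1-u)(b-b^2/2)\ge(1-b)(u+b).\qquad\square$$

## 3 One Agent

We now compress the type of one agent, whose index we omit. Regimes (a), (b) and (c) are those of Section 1.2.

**Proposition 3.1 (Compression).** *Suppose $\mathrm{FB}=1$, and let $1/\gamma\ge2$ be an integer. In each regime there is a set $\Lambda$, determined by the instance and $\gamma$, with the following property.*

*Let $(q_t)$ be any truthful family indexed by the agent's types, with $|q_t|\le1$, and write $s=t\cap\Lambda$. There are a set $G$ of lists of size at most $C$ and an $\alpha$-truthful family $(\ell_s)_{s\in G}$ such that*

1. $\Pr[s\notin G]\le40\gamma$;
2. $|\ell_s|\le\mathbb E\bigl[\,|q_t|\mid s\bigr]+\gamma$ *for every* $s\in G$;
3. $\mathbb E\bigl[x(\ell_s)\mathbf 1_{s\in G}\bigr]\ge\mathbb E[x(q_t)]-81\gamma$.

*In regime (a), $\alpha=1$ and $C$ is at most a tower of height $\mathrm{poly}(1/\gamma)$. In regime (b), $\alpha=1$ and $C=R\cdot\mathrm{poly}(1/\gamma)$. In regime (c), $\alpha=1+\gamma$ and $C=\mathrm{poly}(1/\gamma)$.*

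The proof occupies the rest of this section and constructs $\Lambda$ explicitly.

### 3.1 Listable Outcomes

A rare event can carry much of the principal's value, so we measure events under a tilted distribution. Let $H$ be the set of the agent's outcomes with $x(a)>2$. Some member of $H$ is realized with probability at most $1/2$. By (1) and (2),
$$n(H)\le1,\qquad\sum_{a\in H}P(a)x(a)\le2.$$

Put $w(a)=1+x(a)$ on $H$ and $w(a)=1$ elsewhere. Let $Q$ be the product distribution in which each element's probabilities are proportional to $P(a)w(a)$. Then
$$Q(t)=\frac{P(t)}Z\prod_{a\in t}w(a),\qquad Z\le\exp\Bigl(\sum_{a\in H}P(a)x(a)\Bigr)<8.$$
Since $\max_{a\in t}x(a)\le2\prod_{a\in t}w(a)$, every event $B$ satisfies
$$P(B)\le8\,Q(B),\qquad\mathbb E_P\Bigl[\mathbf 1_B\max_{a\in t}x(a)\Bigr]\le16\,Q(B).\tag{4}$$
Write $\mu(A)=\sum_{a\in A}Q(a)$ for mass under $Q$. Note that $\mu(H)\le3$.

Partition the non-null outcomes outside $H$ into $K=2/\gamma$ *classes*, within each of which $x$ varies by at most $\gamma$. Let $L=2K/\gamma$. Sort each class $D$ by decreasing $y$. Let $D^+$ be its shortest prefix and $D^-$ its shortest suffix with $\mu$-mass at least $L$, taking both to be $D$ if $\mu(D)<L$.

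The *core* $\Lambda_0$ is the union of $H$ and all the sets $D^\pm$. Its mass is at most
$$C_0=3+2K(L+1)=O(\gamma^{-3}).$$

Put $p_e=\mu(\Omega_e\cap\Lambda_0)$. Given parameters $0<\delta'\le\delta\le1/2$, to be fixed later, call an element

- *large* if $p_e\ge\delta$;
- *medium* if $\delta'\le p_e<\delta$;
- *small* if $p_e<\delta'$.

Let $\Lambda$ consist of the core and all outcomes of large elements. There are at most $C_0/\delta$ large elements, so
$$\mu(\Lambda)\le\gamma C,\qquad\text{where }\ C=C(\delta)=\lceil2C_0/(\gamma\delta)\rceil.\tag{5}$$

Call a list *regular* if it has size at most $C$ and meets both $D^+$ and $D^-$ for every class $D$ not contained in the core. By Markov's inequality and (1) applied to $Q$,
$$Q(s\text{ is not regular})\le\gamma+2K/L=2\gamma.\tag{6}$$

### 3.2 Averaging over Unlisted Outcomes

For each element $e$ that is not large, independently draw a *filler* $m_e$ from $P$ conditioned on $\Omega_e\setminus\Lambda$. Let $M$ be the set of all fillers. For a list $s$, let $M_s$ consist of the fillers of elements that have no outcome in $s$. Under $P$, the type conditional on $s$ is distributed as $s\cup M_s$.

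For an arbitrary set $T$ of the agent's outcomes, define
$$U(T)=\max_{t'}y(q_{t'};T).$$
This function is monotone, and truthfulness gives $U(t)=y(q_t;t)$ for every type $t$. Define
$$F(T)=\mathbb E_M\,U(T\cup M),\qquad d(s)=F(s)-\mathbb E_M\,U(s\cup M_s)\ge0.$$
The *deficit* $d(s)$ is the utility lost because the outcomes of $s$ displace fillers.

Let $y^*$ be the largest $y$-value outside $\Lambda$, or zero if every outcome is listable.

**Lemma 3.2 (Averaging).** *For each regular list $s$ there is a nonnegative vector $\bar\ell_s$, supported on $s$, such that for all regular $s,s'$,*
$$|\bar\ell_s|\le\mathbb E\bigl[\,|q_t|\mid s\bigr],\qquad x(\bar\ell_s)\ge\mathbb E[x(q_t)\mid s]-\gamma,\tag{7}$$
$$y(\bar\ell_s;s)=\mathbb E_M\,U(s\cup M_s)=F(s)-d(s),\tag{8}$$
$$y(\bar\ell_{s'};s)\le\mathbb E_M\,U(s\cup M_{s'})\le F(s).\tag{9}$$

*Proof.* Start with $\mathbb E[q_t\mid s]$ and delete its weight on null outcomes outside $\Lambda$. Any remaining outcome $a\notin\Lambda$ lies in a class $D$ not contained in the core. Choose $a^\pm\in s\cap D^\pm$, so that $y(a^-)\le y(a)\le y(a^+)$. Split the weight of $a$ between $a^-$ and $a^+$ so as to preserve its expected $y$-value.

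This preserves total weight and changes $x$ by at most $\gamma$ per unit of weight, which gives (7) and (8).

For (9), credit an agent with list $s$ with all the substituted weight in $\bar\ell_{s'}$, even on outcomes he does not have. His utility is then
$$\mathbb E_M\,y\bigl(q_{s'\cup M_{s'}};\,(s\cap s')\cup M_{s'}\bigr)\le\mathbb E_M\,U(s\cup M_{s'}).\qquad\square$$

Thus lying gains at most $d(s)$. The next lemma bounds this gain with no dependence on the number of elements or on the length of the list.

**Lemma 3.3 (Small Deficit).** *Let $B$ be the event that $s$ contains no outcome of a medium element. Then $\mathbb E_Q[d(s)\mathbf 1_B]\le2\delta'y^*$.*

*Proof.* Draw $s$ under $Q$, independently of $M$. For $z\in[0,1]$, form $T_z$ from $s\cup M_s$ by adding each missing filler of a small element independently with probability $z$. Put $\psi(z)=\mathbb E\,U(T_z)$. We always have $T_0\subseteq T_1$, and on $B$ we have $T_1=s\cup M$. Hence
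$$\mathbb E_Q[d(s)\mathbf 1_B]\le\psi(1)-\psi(0).$$

The parts of $T_z$ belonging to different elements are independent. For a small element $e$, let $b_e$ be drawn from $Q$ conditioned on its core outcomes; elements with $p_e=0$ can be ignored. Its part is
$$\{m_e\},\quad\{b_e\},\quad\{b_e,m_e\}\qquad\text{with probabilities}\qquad1-p_e,\quad p_e(1-z),\quad p_ez.$$
Writing $T^e=T_z\setminus\Omega_e$, the product rule gives
$$\psi'(z)=\sum_{e\text{ small}}p_e\,\mathbb E\bigl[U(T^e\cup\{b_e,m_e\})-U(T^e\cup\{b_e\})\bigr].$$

No type contains both $b_e$ and $m_e$, so no $q_{t'}$ puts weight on both. Therefore
$$U(T^e\cup\{b_e,m_e\})=\max\bigl\{U(T^e\cup\{b_e\}),\,U(T^e\cup\{m_e\})\bigr\}.$$
It follows that the difference in brackets is at most $\Delta_e=U(T^e\cup\{m_e\})-U(T^e)$.

Let $J_e$ be the event that $s$ has no outcome of $e$. It is independent of $\Delta_e$ and has probability at least $1/2$. Choose $t'$ attaining $U(T_z)$. On $J_e$,
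$$\Delta_e=U(T_z)-U(T_z\setminus\{m_e\})\le y^*q_{t'}(m_e).$$
Summing gives $\sum_e\Delta_e\mathbf 1_{J_e}\le y^*$, and hence $\sum_e\mathbb E\Delta_e\le2y^*$. Thus $\psi'(z)\le2\delta'y^*$ for all $z$. $\square$

### 3.3 Restoring Incentives

*Proof of Proposition 3.1.* In each regime we choose $\delta,\delta'$ and a set $G$ of regular lists with $Q(s\notin G)\le5\gamma$. We then obtain $\ell_s$ by adding at most $\gamma$ total weight to $\bar\ell_s$, on outcomes of $s$. Properties 1–3 follow from (4) and (7), so only truthfulness needs further proof.

If the chosen parameters give $y^*=0$, then $d\equiv0$. By (6), (8) and (9), we may let $G$ be all regular lists and add nothing.

Otherwise, rescale the agent's utilities so that $y^*=1$. An outcome attaining $y^*$ outside $\Lambda$ lies in a class $D$ not contained in the core. Every regular list $s$ meets $D^+$, and so contains an outcome $c_s$ with $y(c_s)\ge1$. To *pay* an amount $g\ge0$ to list $s$ means to add weight $g/y(c_s)\le g$ to $c_s$. The payment is worth exactly $g$ to an agent with list $s$, and at most $g$ to anyone else.

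**Regime (c).** Take $\delta=\delta'=\gamma^3/2$, so that there are no medium elements. Let $G$ consist of the regular lists with $d(s)\le\gamma^2$. By (6), Lemma 3.3 and Markov's inequality, $Q(s\notin G)\le3\gamma$.

Pay $\gamma$ to every list. Truthful reporting now yields $u=F(s)-d(s)+\gamma\ge\gamma$. A deviation yields at most $F(s)+\gamma\le u+\gamma^2\le(1+\gamma)u$.

**Regime (b).** Put $\lambda=\gamma^2/(C_0R)$ and $\delta=\delta'=\gamma\lambda/2$. Let $G$ consist of the regular lists that have at most $C_0/\gamma$ core outcomes and satisfy $d(s)\le\lambda$. Then $Q(s\notin G)\le4\gamma$.

Add a bonus of weight $\gamma^2/C_0$ to each core outcome of $s$. Core outcomes are non-null and so have $y\ge1/R$. Each bonus is therefore worth at least $\lambda$.

Consider a deviation from $s$ to $s'$. It collects bonuses only on outcomes in $s\cap s'$. If $s'$ omits a core outcome of $s$, the agent loses a bonus of at least $\lambda$ and gains at most $d(s)\le\lambda$. Otherwise $M_{s'}\subseteq M_s$, and (8) and (9) show that he gains nothing.

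**Regime (a).** Some outcomes may now be worth too little to the agent to carry a useful bonus. We will make his truthful utility exactly independent of those outcomes. Define
$$\kappa(\delta)=\frac\gamma{8C(\delta)},\qquad\delta_0=\frac12,\qquad\delta_{r+1}=\frac\gamma2\,\kappa(\delta_r)^{C(\delta_r)}.$$
This sequence decreases, and $\sum_ep_e\le C_0$. Hence some $0\le r<C_0/\gamma$ satisfies
$$\sum_{e:\ \delta_{r+1}\le p_e<\delta_r}p_e\le\gamma.$$
Take $\delta=\delta_r$ and $\delta'=\delta_{r+1}$, and write $\kappa=\kappa(\delta)$. Each step of the recursion satisfies $1/\delta_{r+1}\le2^{\mathrm{poly}(1/(\gamma\delta_r))}$, which gives the stated bound on $C$.

The intervals $(\kappa^j,\kappa^{j-1}]$ for $1\le j\le C$ are disjoint. By (5), there is a $j$ such that the listable outcomes with $y$ in the $j$th interval have $\mu$-mass at most $\gamma$. Put $\lambda=\kappa^j$, so that $\kappa^C\le\lambda\le\kappa$. Call an outcome *weak* if $y\le\lambda$ and *strong* if $y>\lambda/\kappa$.

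Let $G$ consist of the regular lists that contain no outcome of a medium element, contain only weak and strong outcomes, and satisfy $d(s)\le\lambda$. Then
$$Q(s\notin G)\le2\gamma+\gamma+\gamma+2\delta'/\lambda\le5\gamma.$$

For $s\in G$, let $h$ be its set of strong outcomes. Since $|q_t|\le1$, the weak outcomes add at most $\lambda$ to $U$. Thus
$$F(h)\le F(s)\le F(h)+\lambda,$$
and (8) gives $|F(h)-y(\bar\ell_s;s)|\le\lambda$.

Make two additions to $\bar\ell_s$. First, add weight $4\lambda/y(a)$ to each $a\in h$. Second, pay
$$g(s)=\bigl(F(h)-y(\bar\ell_s;s)+\lambda\bigr)+2\lambda(C-|h|).$$
The first term of $g(s)$ lies in $[0,2\lambda]$, so the payment is nonnegative. The total added weight is at most $4\kappa C+2\lambda(C+1)\le8\kappa C=\gamma$.

In effect, each strong outcome earns $4\lambda$ if it is real and costs $2\lambda$ to list. Truthful reporting yields
$$y(\ell_s;s)=F(h)+\lambda+2\lambda C+2\lambda|h|,\tag{10}$$
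which depends only on $h$.

Consider a deviation to $s'\in G$ with strong part $h'$. If $h'=h$, then $y(\ell_{s'};s)\le y(\ell_{s'};s')=y(\ell_s;s)$ by (10). If $h'\ne h$, then (9) gives
$$\begin{aligned}
y(\ell_{s'};s)&\le\bigl(F(h)+\lambda\bigr)+4\lambda|h\cap h'|+2\lambda+2\lambda(C-|h'|)\\
&=y(\ell_s;s)+2\lambda\bigl(1-|h\triangle h'|\bigr)\\
&\le y(\ell_s;s).
\end{aligned}$$
The family is therefore exactly truthful. $\square$

## 4 Many Agents

The errors in Proposition 3.1 add up across agents, so we can afford to apply it only a bounded number of times. We show that the remaining agents can be handled by much simpler rules.

**Theorem 4.1 (Shortlists Suffice).** *Let $\varepsilon\in(0,1)$. For every instance $I$ of Definition 2.1, one can compute in time $|I|^{O(C)}$ a shortlist mechanism of length $C$, together with strategies giving the principal at least $(1-\varepsilon)\,\mathrm{SB}$, with any one of the following guarantees.*

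*(a) The strategies form an equilibrium, and $C$ is at most a tower of twos of height $\mathrm{poly}(1/\varepsilon)$.*

*(b) If the spread is at most $R$, the strategies form an equilibrium and $C=R\cdot\mathrm{poly}(1/\varepsilon)$.*

*(c) The strategies form a $(1+\varepsilon)$-equilibrium, and $C=\mathrm{poly}(1/\varepsilon)$.*

*Proof.* It suffices to obtain $(1-O(\varepsilon))\,\mathrm{SB}$ when $1/\varepsilon\ge100$ is an integer. The case $\mathrm{FB}=0$ is trivial, so normalize $\mathrm{FB}=1$. Fix an optimal mechanism and equilibrium, with truthful families $(q_{i,t})$ as in Lemma 2.5.

**Assigning roles.** Begin with an empty set $A_i$ for each agent, and call $i$ *full* once $n(A_i)\ge\varepsilon^3$. Scan all outcomes in order of decreasing $x$, adding each to its owner's set unless he is already full. Stop when $\sum_in(A_i)\ge2/\varepsilon^2$ or when no outcomes remain.

Each $A_i$ has mass at most $2$, and their total mass is at most $3/\varepsilon^2$. So at most $k_0=3/\varepsilon^5$ agents are full.

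If the target mass is not reached, then every agent is full, and we put $B=\emptyset$.

Otherwise, let $\tau$ be the value of the last outcome scanned. Every outcome in any $A_i$ has $x\ge\tau$. If $i$ is not full, then every outcome of $i$ outside $A_i$ has $x\le\tau$. Greedily form $1/\varepsilon$ disjoint groups of agents, in each of which the sets $A_i$ have total mass between $1/\varepsilon$ and $2/\varepsilon$. Let $B$ be a group whose outcomes contribute at most $\varepsilon$ to the optimal mechanism's value. The algorithm tries every group and keeps the best program value.

Call the agents of $B$ *backups*. Call any other agent *major* if he is full and *minor* if he is not. For backups and minor agents, take $\Lambda_i=A_i$. For major agents, take $\Lambda_i$ from Proposition 3.1 with $\gamma=\varepsilon/k_0$. Let $C$ be the larger of that proposition's length bound and $2/\varepsilon^2$, and use its value of $\alpha$. By Lemma 2.5, it suffices to bound the value of this shortlist program.

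**Choosing a winner.** Consider the following experiment. Run the optimal mechanism and equilibrium on the true types of the major and minor agents, and on fresh independent types for the backups.

- If it accepts an outcome of a major agent, that agent wins with that outcome.
- If it accepts $a\in\Lambda_i$ for a minor agent $i$, then $i$ wins with $a$, provided that his list is $\{a\}$.
- If it accepts an outcome of a minor agent $i$ outside $\Lambda_i$, then the first backup whose true list is nonempty wins with his favorite listed outcome.

In all other cases nobody wins. At most one agent wins, so the winning probabilities conditional on labels are feasible. Major agents retain their original families $(q_{i,t})$. Discarding the original contribution of the backups loses at most $\varepsilon$.

**Minor agents.** Let $G_i$ be the lists of size at most one, and let $\ell_{i,s}$ be the conditional acceptance probabilities in the experiment. This family is truthful because distinct lists in $G_i$ are disjoint. Summing over minor agents,
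$$\sum_i\bigl(1-P_i(G_i)\bigr)\le\sum_in(A_i)^2\le3\varepsilon.$$
Given that $a\in A_i$ is realized, another member of $A_i$ is realized with probability at most $\varepsilon^3$. By (2), insisting on singleton lists loses at most $\varepsilon^3(1+3/\varepsilon^2)\le4\varepsilon$.

**Backups.** Let $G_i=S_i$, again with the acceptance probabilities of the experiment. The simulated mechanism never sees a backup's true type. He therefore wins with the same probability on every nonempty list, and receives his favorite outcome from it. This family is truthful.

By Markov's inequality, the backups' overflow probabilities sum to at most $2/(\varepsilon C)\le\varepsilon$. By (1), all their lists are empty with probability at most $\varepsilon$. These events are independent of the simulated mechanism. So in the third case of the experiment, where the original outcome was worth at most $\tau$, non-overflowing backups supply expected value at least $(1-2\varepsilon)\tau$. The loss is at most $2\varepsilon\,\mathrm{SB}\le2\varepsilon$.

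**Major agents.** Use the sets $G_i$ and the families of Proposition 3.1. Their failure probabilities sum to at most $40\varepsilon$, and they lose at most $81\varepsilon$ in total.

Each major agent's winning probabilities may have grown by $\gamma$. To restore feasibility, divide every agent's vectors by $1+k_0\gamma=1+\varepsilon$. The resulting winning probabilities are dominated by those of a mixture: use the experiment with probability $1/(1+\varepsilon)$, and let each major agent win outright with probability $\gamma/(1+\varepsilon)$.

Lemma 2.7 now applies with $\beta\le44\varepsilon$. The program has value at least
$$\frac{1-44\varepsilon}{1+\varepsilon}\,(\mathrm{SB}-88\varepsilon).$$
Since $\mathrm{SB}\ge1/2$ by Lemma 2.2, this is at least $(1-O(\varepsilon))\,\mathrm{SB}$. $\square$

## 5 Limits of Simpler Mechanisms

Our first two impossibility results use the same instance $I_{n,\zeta}$, where $n\ge2$ and $0<\zeta<1/n$. Agent $1$ has $n$ elements, each distributed as follows.

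| Outcome | Probability | $x$ | $y$ |
|---|---|---|---|
| low | $1-\zeta$ | $1$ | $1$ |
| high | $\zeta$ | $1/(n\zeta)$ | $1-1/n$ |

Agent $2$ has one element with $n$ equally likely null outcomes, numbered $1,\dots,n$. The spread is at most $2$, and $\mathrm{FB}\to2$ as $\zeta\to0$.

**Theorem 5.1 (Myerson-type Mechanisms Can Lose Half).** *On $I_{n,\zeta}$, a deterministic mechanism obtains $\mathrm{FB}$ in a pure equilibrium. Every Myerson-type or single-proposal mechanism obtains at most $1+1/n$ in every equilibrium. The same bound holds for every deterministic mechanism played in dominant strategies.*

*Proof.* Ask both agents for their types. If agent $1$ reports a high outcome, select the first one. Otherwise select the low outcome of element $j$, where $j$ is agent $2$'s report.

Agent $2$ is indifferent and reports truthfully. An all-low agent $1$ gets his maximum utility. If he has a high outcome, truth gives him $1-1/n$. Pretending to be all-low gives at most $1-1/n$, because he does not know $j$, and any other report also gives at most $1-1/n$. Truthful reporting is thus an equilibrium, and it attains $\mathrm{FB}$.

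In a Myerson-type or single-proposal mechanism, agent $2$'s signal does not affect which outcome of agent $1$ is selected. This is because all of agent $2$'s outcomes belong to one element and have $x=0$. So in equilibrium agent $1$ receives his favorite realized outcome from a fixed set $A$. Under dominant strategies, the same holds after conditioning on agent $2$'s signal.

If $A$ contains no low outcome, the principal gets at most $n\zeta/(n\zeta)=1$. If $A$ contains the low outcome of element $e$, then a high outcome is accepted only when $e$ is high. She then gets at most $1+\zeta/(n\zeta)=1+1/n$. $\square$

Together with Lemma 2.2, this shows that the worst-case ratio of the best Myerson-type mechanism to the optimal mechanism is exactly $1/2$. It also shows that the reduction to single-proposal mechanisms, in the form quoted in [5, Lemma 2.5] from [12], fails for Bayes–Nash equilibria in this model. None of our proofs uses that reduction.

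Say that a mechanism has *width $C$* if each signal of each agent can lead to the selection of at most $C$ of his outcomes, whatever the other signals and the random choices. A shortlist mechanism of length $C$ has width $C$.

**Theorem 5.2 (Shortlists Must Grow).** *If mechanisms of width $C\ge1$ attain $(1-\varepsilon)\,\mathrm{SB}$ in equilibrium on every instance of spread at most $2$, then $C\ge1/(4\varepsilon)$.*

*Proof.* Use $I_{n,\zeta}$ with $n=2C$. Let $u$ be the equilibrium utility of the all-low type, which is also the principal's utility from that type. Choose a signal giving him at least $u$. For at least $n/2$ elements $e$, this signal never leads to the low outcome of $e$. The type whose only high element is such an $e$ can send it and obtain at least $u$.

If this type's high outcome is accepted with probability $r_e$ in equilibrium, his utility is at most $1-r_e/n$. Hence $r_e\le n(1-u)$.

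Types with several high outcomes contribute $O(n\zeta)$ to the principal. So do low outcomes accepted from types that are not all-low. Her utility is therefore at most
$$u+\tfrac12+\tfrac12\min\{1,n(1-u)\}+O(n\zeta)\le2-\tfrac1n+O(n\zeta).$$
By Theorem 5.1, $\mathrm{SB}\to2$ as $\zeta\to0$. Hence $\varepsilon\ge1/(2n)=1/(4C)$. $\square$

Finally, some loss is unavoidable for efficient algorithms unless #P problems can be solved in polynomial time. The proof is in the appendix.

**Theorem 5.3 (Exact Optimization Is Hard).** *Computing $\mathrm{SB}$ is #P-hard under Turing reductions, even with one agent, spread at most $2$, and at most three outcomes per element. The same holds for the optimum over deterministic two-agent mechanisms with mixed equilibria.*

## 6 Conclusion and Open Questions

With independent, finitely supported elements, shortlists of bounded length come arbitrarily close to the optimal mechanism, while no fixed length always reaches it. Several questions remain.

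1. Does length $\mathrm{poly}(1/\varepsilon)$ suffice for exact equilibria when the spread is unbounded? Our tower arises only from separating the agent's utility scales in regime (a).
2. Is there an approximation scheme with running time $f(\varepsilon)\cdot\mathrm{poly}(|I|)$?
3. Do bounded shortlists approximate the best dominant-strategy mechanism while retaining dominant strategies?
4. What replaces Theorem 4.1 when the principal accepts several outcomes, or when agents must pay to examine their elements?

## A Appendix

### A.1 Hardness of the Exact Optimum

*Proof of Theorem 5.3.* Given positive integers $c_1,\dots,c_n$ and $b$, it is #P-hard to count the sets $S\subseteq\{1,\dots,n\}$ with $c(S)=\sum_{e\in S}c_e\le b$. For a uniformly random $S$, put $f(b)=\mathbb E\max\{b,c(S)\}$. The count equals $2^n(f(b+1)-f(b))$, so it suffices to compute $f$.

Let $\theta=1/(n+1)$, $h_e=\theta c_e/b$ and $0<\zeta<1/(2n)$. The agent has elements $0,\dots,n$. Element $0$ always realizes a *low* outcome with $x=y=1$. Each element $e\ge1$ realizes

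- a low outcome with probability $1/2$;
- a null outcome with probability $1/2-\zeta$;
- a *high* outcome, with $x=h_e/(2\zeta)$ and $y=1-\theta$, with probability $\zeta$.

The set $S$ of elements that are not low is uniform. Given $S$, each of its members is high independently with probability $2\zeta$. We claim that
$$\Bigl|\,\mathrm{SB}-\mathbb E\max\{1,\,1-\theta+h(S)\}\Bigr|\le2n\zeta\Bigl(1+\sum_eh_e\Bigr).\tag{11}$$

For the upper bound, fix an equilibrium and a set $S$. Let $u$ be the utility of the type with this $S$ and no high outcome. The type with the same $S$ whose only high element is $e$ can obtain $u$ by imitation. If its high outcome is accepted with probability $r_e$, its utility is at most $1-\theta r_e$. Hence $r_e\le\min\{1,(1-u)/\theta\}$. Up to the error in (11), the principal's utility given $S$ is therefore at most
$$u+h(S)\min\{1,(1-u)/\theta\}\le\max\{1,\,1-\theta+h(S)\}.$$

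For the lower bound, ask for the type, and call a report *trusted* if $h(S)<\theta$. On a trusted report, select a uniformly random reported low outcome. On any other report, select a reported high outcome if there is one. If there is none, select a uniformly random reported low outcome with probability $1-\theta$.

Trusted types get their maximum utility of $1$. Other types get $1-\theta$, and no untrusted report yields more. If an untrusted type with set $S$ makes a trusted report with set $S'$, then $S\not\subseteq S'$. At least one of its at most $n+1$ reported low outcomes is then false, so the deviation yields at most $1-\theta$.

Truthful reporting is thus an equilibrium. Given $S$, the principal gets $1$ if $h(S)<\theta$, and at least $(1-2n\zeta)(1-\theta+h(S))$ otherwise. This proves (11).

The expectation in (11) equals $1-\theta+(\theta/b)f(b)$, and $2^nf(b)$ is an integer. Choose $\zeta$, with polynomially many bits, so that the error in (11) is less than $\theta/(2^{n+1}b)$. Then $\mathrm{SB}$ determines $f(b)$ by rounding.

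Adding a second agent with a single null outcome leaves $\mathrm{SB}$ unchanged. Proposition 2.6 then gives the statement for deterministic mechanisms. $\square$
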